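# On Flow-Based and Well-Conditioned Formulations for Parameterized Steiner Trees

Claude

*Autonomous unpublished manuscript*

─── **Abstract** ───

Feldmann and Rai [IPEC 2021] gave an integral linear program (LP) with $O(3^k|E|)$ variables for the STEINER TREE problem with $k$ terminals and non-negative edge weights. Their LP routes flows that are labelled by sets of terminals. We ask whether an LP of size $f(k)n^{O(1)}$ on $n$-vertex graphs can also have the structure that makes ordinary flows easy to compute.

We show that it cannot, and we determine the optimal exponent of $n$. Let $p(k)=1+\lceil\log_3(2k-1)\rceil$. For every fixed $k\ge2$, the worst-case size of a smallest formulation is $n^{p(k)}$, up to polylogarithmic factors, in each of three classes:

- capacitated generalized flows with arbitrary real data;
- totally unimodular LPs with integer right-hand side and integer projection;
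- LPs in equality form with $(0,1)$ extreme points, integer projection, and polynomially bounded circuit imbalance.

For the last class we prove a trade-off between size and imbalance. Already for three terminals, such an LP of size $O(|E|)$ must have circuit imbalance at least $2^{n^{1/4-o(1)}}$ on some graphs.

## 1 Introduction

The usefulness of an extended formulation depends on its constraint matrix as well as on its size. Minimum cost flows with polynomially bounded integer data can be computed in almost linear time [2]. LPs with at most two non-zero entries per column, known as *generalized flows*, can be solved in strongly polynomial time [5]. For a general matrix $A$, a *circuit* is a non-zero vector of $\ker A$ with inclusion-wise minimal support, and the *circuit imbalance* $\kappa(A)$ is the largest ratio $|g_i/g_j|$ between non-zero entries of a circuit $g$. An LP can be solved with a number of arithmetic operations polynomial in its dimensions and in $\log\kappa(A)$ [4]. Totally unimodular matrices have $\kappa(A)=1$, and a non-zero integer matrix has a subdeterminant of absolute value at least $\kappa(A)$ (see the survey [7]).

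We study these properties for STEINER TREE. The input is a graph $G=(V,E)$ on $n$ vertices with non-negative edge weights, together with a set $T$ of $k$ *terminals*. The task is to find a cheapest tree containing $T$. The problem is fixed-parameter tractable in $k$ by the algorithm of Dreyfus and Wagner [6]. Feldmann and Rai [8] showed that the convex hull $ST(G,T)$ of the inclusion-wise minimal such trees can have exponential extension complexity even for $k=2$. They also showed that an integral LP with $O(3^k|E|)$ variables suffices for non-negative weights.

Accordingly, a *formulation* for $(G,T)$ consists of a polyhedron and an affine map,

$$Q=\{y\in\mathbb R^s\mid Ay=b,\ y\ge0\},\qquad \pi:\mathbb R^s\to\mathbb R^E,$$

such that $\min_{y\in Q}w\cdot\pi(y)$ is the minimum weight of a Steiner tree for every $w\ge0$. Equivalently, $\pi(Q)+\mathbb R^E_+=ST(G,T)+\mathbb R^E_+$. Its *size* is $s$. We call a formulation

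- *binary* if each extreme point of $Q$ is a $(0,1)$-vector and is mapped by $\pi$ to an integer vector;
- *unimodular* if $A$ is totally unimodular and both $b$ and the coefficients of $\pi$ are integers;
- a *flow formulation* if each column of $A$ has at most two non-zero entries, where $A$, $b$, and $\pi$ may contain arbitrary real numbers.

Flow formulations include capacities, at the price of doubling the size. To express $y_j\le u_j$, add the equation $y_j+y'_j=u_j$ and substitute $u_j-y_j'$ for $y_j$ in one of its rows.

The LP of [8] is binary and comes close to being a flow formulation: its entries are $0$ or $\pm1$, and each column has at most three non-zero entries. The third entry arises where two labelled flows merge. One might hope to remove it, or at least to keep the circuit imbalance small, by paying a larger function of $k$. We show that the price is instead a growing power of $n$. Its exponent is

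$$p(k)=1+\lceil\log_3(2k-1)\rceil,$$

which equals $2$ for $k=2$, equals $3$ for $3\le k\le5$, and equals $4$ for $6\le k\le14$. Logarithms without a base are binary.

▶ **Theorem 1.** *Let $k\ge2$ and $p=p(k)$. There is a constant $c_k>0$ such that for all sufficiently large $n$ there is a graph with at most $n$ vertices and $k$ terminals, for which every binary formulation of circuit imbalance $\kappa$ has size at least*

$$\frac{c_k\,n^{p}}{\big((\log n)^7(\log 2\kappa)^4\big)^{p-2}}.$$

*The same bound with $\kappa=1$ holds for every unimodular formulation.*

In particular, for $k\ge3$ every binary formulation of size $f(k)|E|$ for these graphs has $\kappa\ge2^{n^{1/4-o(1)}}$. For flows we need no integrality assumption.

▶ **Theorem 2.** *For every fixed $k\ge2$, each flow formulation for the graphs of Theorem 1 has size $\Omega\big((n/\log n)^{p(k)}\big)$.*

Since $p(k)$ is unbounded, size $f(k)n^{O(1)}$ is impossible for flow formulations, for unimodular formulations, and for binary formulations with $\kappa\le2^{n^{o(1)}}$, whatever the function $f$. The exponent is exact for every $k$, because shortest paths already attain it.

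▶ **Theorem 3.** *Every feasible instance with $n$ vertices and $k\ge2$ terminals has a formulation of size $2^{O(k\log k)}n^{p(k)}$ in which $Q$ consists of the unit flows between two nodes of an uncapacitated network. This formulation is binary, unimodular, and a flow formulation.*

All three theorems also hold for DIRECTED STEINER TREE, with the root counted among the $k$ terminals. We do not know whether Theorem 1 remains true without its integrality assumptions. In particular, totally unimodular matrices combined with arbitrary real projections are covered only in the flow case.

### 1.1 Our techniques

We prove Theorem 3 in section 2 by performing the steps of the Dreyfus-Wagner algorithm one at a time, in an order that leaves few partial solutions open.

The hard instances, given in section 3, are blow-ups of a tree that is built by repeatedly joining three copies of a smaller tree. To prove Theorem 1, we show that each level of this recursion costs a factor of almost $n$. If some level is cheaper, then many solutions share LP variables in all three branches. We record this sharing in a hypergraph. In section 4 we show that such a hypergraph contains a long chain of odd cycles with no unintended overlaps. In section 5 we realize the chain on a face of the LP, where each cycle doubles the entries of a circuit.

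For Theorem 2, in section 6, we attach a sparse potential to each row of the matrix. An iterated median of these potentials shows that a typical solution uses a column which nearly determines $p(k)$ of its vertices.

### 1.2 Related results

Martin et al. [14] showed how to turn dynamic programs into flows in hypergraphs. Siebert et al. [17] gave integral LPs for STEINER TREE with a fixed number of terminals before [8].

The closest lower bounds concern path models. Fiorini and Pashkovich [9] proved exponential bounds for *uncapacitated* flow-based extensions of the matching and travelling salesman polytopes, and asked for bounds in the capacitated case. For their examples on complete graphs such bounds follow from Rothvoß [16], but general extension complexity cannot help when a small LP exists. We borrow the use of non-negative projections and node potentials from [9].

Hrubeš and Yehudayoff [10] separated monotone circuits from monotone branching programs using trees. Komarath et al. [13] showed that monotone branching programs for the homomorphism polynomial of a fixed graph $H$ have size $\Theta(n^{\mathrm{pw}(H)+1})$, where $\mathrm{pw}$ is the pathwidth. This is the source of our exponent. Their model corresponds to an uncapacitated network in which every path spells out one solution. Our bounds allow capacities and gains, and also matrices that come from no network at all.

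Our trees go back to Parsons [15]. Lemma 8 adapts the method of Janzer [11] for finding rainbow cycles, with degree-weighted walks as in [12], to odd cycles in hypergraphs. The clustering in section 6 is the ball growing technique of Awerbuch [1].

## 2 The shortest path formulation

We treat DIRECTED STEINER TREE, where every terminal must reach a root $r\in T$. The undirected case follows by replacing each edge with two opposite arcs that project to the same coordinate.

Let $T'=T\setminus\{r\}$. For $v\in V$ and non-empty $S\subseteq T'$, let $[v,S]$ be a unit vector indexed by this pair. We use four kinds of *moves*, which correspond to the variables of [8]:

- *start:* $[t,\{t\}]$ for $t\in T'$;
- *walk:* $[v,S]-[u,S]$ for an arc $uv$;
- *merge:* $[v,S_1\cup S_2]-[v,S_1]-[v,S_2]$ for disjoint $S_1,S_2$;
- *finish:* $-[r,T']$.

Let $p=p(k)$. The network has a node $(\sigma,i)$ for every $i\in\{0,1\}$ and every $\{0,\pm1\}$-vector $\sigma$ with at most $p-1$ non-zero entries. If $\sigma'-\sigma$ is the finish move, there is an arc from $(\sigma,0)$ to $(\sigma',1)$. If it is any other move, there is an arc from $(\sigma,i)$ to $(\sigma',i)$ for both $i$. The source is $(0,0)$ and the sink is $(0,1)$. An arc that walks along $uv$ projects to the unit vector of $uv$, and all other arcs project to zero.

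We need the following bound on the cutwidth of trees. It is essentially known [3], and we prove it in Appendix A.

▶ **Lemma 4.** *Let $q\ge1$. The nodes of a tree with maximum degree at most $3$ and at most $(3^q+1)/2$ leaves can be ordered so that at most $q$ edges leave any prefix.*

Fix weights $w\ge0$ and let $\mathrm{OPT}$ be the optimum value.

▶ **Lemma 5.** *Every path from the source to the sink has cost at least $\mathrm{OPT}$.*

**Proof.** Let $d([v,S])$ be the minimum of $\mathrm{OPT}$ and the least weight of a subgraph in which all of $S$ reaches $v$. Extend $d$ linearly. It is at most $0$ on start and merge moves, at most $w(uv)$ on a walk along $uv$, and equal to $-\mathrm{OPT}$ on the finish move. The moves of the path sum to zero and include exactly one finish. Applying $d$ to this sum gives the claim. ◀

▶ **Lemma 6.** *Every minimal Steiner arborescence is the projection of a path from the source to the sink.*

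**Proof.** Use a start move at each terminal of $T'$. At every vertex, merge the sets that start or arrive there, two at a time. Then walk along the outgoing arc, or finish if the vertex is $r$.

Each pair $[v,S]$ that occurs is produced by one move and consumed by one move. Joining these two moves gives a tree of maximum degree at most $3$ with $k\le(3^{p-1}+1)/2$ leaves. Order the moves by Lemma 4. The sum of a prefix has one entry $\pm1$ for each tree edge leaving the prefix, and no other non-zero entries. Hence the partial sums form a path in the network. ◀

**Proof of Theorem 3.** Correctness follows from Lemmas 5 and 6. The matrix is the incidence matrix of a digraph, and the extreme points are the simple paths from source to sink.

It remains to count the arcs. Consider an arc from $\sigma$ to $\sigma'$. If its move involves a vertex of $G$ that occurs in $\sigma$, then the move and $\sigma$ together involve at most $p$ vertices. Otherwise nothing cancels, so all their vertices occur in $\sigma'$ and there are at most $p-1$ of them. There are at most $n^p$ ways to choose these vertices, and $2^{O(kp)}$ arcs for each choice. ◀

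## 3 The hard instances

Let $B_2$ be a single edge. We obtain $B_{h+1}$ from three disjoint copies of $B_h$ by adding a new node, the *centre*, adjacent to one leaf of each copy. By induction, $B_h$ has $(3^{h-2}+3)/2$ leaves. Hence $p=p(k)$ is the largest $h$ for which $B_h$ has at most $k$ leaves. Put $B=B_p$ and $\beta=|V(B)|$. The copies of $B_h$ used in the construction of $B$ are its *pieces of level $h$*.

The graph $G_N$ has the non-terminal vertices $V(B)\times[N]$. It has an *inner edge* $(u,a)(v,a')$ for all $uv\in E(B)$ and $a,a'\in[N]$. Assign the $k$ terminals to the leaves of $B$ so that each leaf receives at least one. Join a terminal assigned to $v$ to all vertices $(v,a)$. The graph of Theorems 1 and 2 is $G_N$ for $N=\lfloor(n-k)/\beta\rfloor$. In the directed case, orient all edges towards one terminal along the underlying tree.

A *labelling* of a piece $C$ is a map $\varphi:V(C)\to[N]$. It selects a copy $H_\varphi$ of $C$ on the vertices $(v,\varphi(v))$. Let $\chi^\varphi$ be the characteristic vector of $H_\varphi$ on the inner edges. Let $P_N$ be the convex hull of these vectors over all labellings of $B$. We call $(Q,\pi)$ an *extension of $P_N$* if $\pi(Q)=P_N$, and use the same three adjectives as for formulations.

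▶ **Lemma 7.** *Let $2\le N\le N'$. Every formulation for $G_{N'}$ yields an extension of $P_N$ by deleting columns of $A$ and coordinates of $\pi$. In any extension of $P_N$, each inner edge $f$ has a vector $\omega_f\ge0$ with $\pi_f(y)=\omega_f\cdot y$ for all $y\in Q$.*

**Proof.** Each set $\{v\}\times[N']$ separates two terminals, so every Steiner tree meets it. The Steiner trees with fewest edges are therefore the trees $H_\varphi$ together with their terminal edges. The face of $Q$ that minimizes the coordinate sum of $\pi(y)$ maps onto their convex hull. Now restrict to the face on which all edges incident with a label above $N$ vanish, and drop these coordinates and those of the terminal edges. Every non-empty face of $Q$ is obtained by setting variables to zero, which proves the first claim.

The second claim follows from LP duality, since the minimum of $\pi_f$ over $Q$ is $0$. ◀

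Deleting columns preserves each of our three classes and does not increase $\kappa$. So it suffices to bound the size of extensions of $P_N$. By Bertrand's postulate we may take $N\ge5$ to be prime, losing only a constant factor in $N$.

## 4 Chains of rainbow cycles

A *tagged system* consists of three disjoint classes of *points* and a set of *triples*, each containing one point of every class. Each point has a *tag*. Each triple has four distinct tags: those of its points and one *extra* tag. We require:

(∗) Two distinct triples that contain a point $v$ have no common tag other than that of $v$.

In particular, two points lie in at most one common triple.

Consider a closed walk $v_0,e_1,v_1,\dots,e_t,v_t=v_0$, where $v_{i-1}\ne v_i$ are points of the triple $e_i$. Step $i$ *introduces* the three tags of $e_i$ other than that of $v_{i-1}$. The walk is a *rainbow $t$-cycle* if all $3t$ introduced tags are distinct. Its *corners* are the points $v_i$, and its *tips* are the remaining points of its triples.

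If $t$ is odd, the walk steps between every pair of classes, as otherwise it would be an odd closed walk in a bipartite graph. So every class then contains both a corner and a tip.

▶ **Lemma 8.** *Let $t\ge3$ be odd. A tagged system with $M$ points, where $1\le M\le2^{t-1}$, and at least $2^{12}t^4M$ triples contains a rainbow $t$-cycle.*

**Proof.** Put $D_0=2^{12}t^4$. Repeatedly deleting points that lie in fewer than $D_0$ triples leaves a non-empty system. So we may assume that every point $v$ lies in $d(v)\ge D_0$ triples.

Define a symmetric matrix $R$ by $R(u,v)=1/(2\sqrt{d(u)d(v)})$ if $u\ne v$ lie in a common triple, and $R(u,v)=0$ otherwise. It is similar to a stochastic matrix, so its largest eigenvalue is $1$. Moreover,

$$x^\top(2R+I)x=\sum_e\Big(\sum_{v\in e}x_v/\sqrt{d(v)}\Big)^2\ge0,$$

so all eigenvalues $\theta_i$ lie in $[-1/2,1]$.

The total weight of the closed walks of length $t$ is $Z=\operatorname{tr}R^t$. Let $X=\sum_{\theta_i>1/2}\theta_i^t\ge1$. Since $M2^{-t}\le1/2$, we have $Z\ge X/2>0$ and

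$$\sum_i|\theta_i|^{t-2}\le4X+2\le12Z.\tag{1}$$

For a tag $c$, let $R_c$ retain those entries $R(u,v)$ for which the step from $u$ to $v$ introduces $c$. Each non-zero entry of $R$ is retained for exactly three tags, so $\sum_cR_c=3R$. By (∗), each row of $R_c$ has at most two non-zero entries. For a unit vector $x$ we get

$$\sum_c\|R_cx\|^2\le6\sum_vx_v^2\sum_uR(u,v)^2\le\frac3{D_0},\qquad
\sum_c\|R_c^\top x\|^2\le\Big\|\sum_cR_c^\top|x|\Big\|^2\le9.\tag{2}$$

Fix two of the $t$ steps. The walks in which they introduce a common tag have weight at most $\sum_c\operatorname{tr}(R_cR^aR_cR^{a'})$ for some $a,a'\ge0$ with $a+a'=t-2$. Let $(x_i)$ be an orthonormal eigenbasis of $R$ and put $r^c_{ij}=x_i^\top R_cx_j$. Using $|\theta_j^a\theta_i^{a'}|\le|\theta_i|^{t-2}+|\theta_j|^{t-2}$, and then Cauchy-Schwarz with (1) and (2), this weight is at most

$$\sum_{c,i,j}|r^c_{ij}r^c_{ji}\theta_j^a\theta_i^{a'}|
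\le2\sum_i|\theta_i|^{t-2}\sum_{c,j}|r^c_{ij}r^c_{ji}|
\le24Z\sqrt{27/D_0}<\frac{2Z}{t^2}.$$

There are fewer than $t^2/2$ pairs of steps. Hence some closed walk is rainbow. ◀

A *chain of length $L$ ending in $u_L$* consists of rainbow $t$-cycles $O_1,\dots,O_L$ and points $u_0,\dots,u_L$, where $u_{i-1}$ is a tip of $O_i$ and $u_i$ is a corner of $O_i$. Distinct cycles must have no common tag, except that $O_i$ and $O_{i+1}$ share the tag of $u_i$. A chain of length $0$ is a single point. The definition gives:

(∗∗) The extra tags in a chain are distinct. The tag of a point $v$ of the chain occurs only in those triples of the chain that contain $v$.

▶ **Lemma 9.** *Let $t\ge3$ be odd, $L\ge1$, and $D=2^{21}L^4t^7$. A tagged system with $M$ points, where $1\le M\le2^{t-1}$, and at least $DM$ triples contains a chain of length $L$.*

**Proof.** Let $0\le i\le L$. Call a point $v$ of the first class *$i$-robust* if, for every set $X$ of at most $3t(L-i)$ tags not including that of $v$, some chain of length $i$ ends in $v$ and avoids $X$. Every point of the first class is $0$-robust. It suffices to find an $L$-robust point, so suppose there is none.

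Let $i(v)<L$ be the largest $i$ for which $v$ is $i$-robust. Let $X_v$ be a set of tags witnessing that $v$ is not $(i(v)+1)$-robust, and put $m=3tL\ge|X_v|$. For each $v$ in the first class, discard the triples containing $v$ that have a tag in $X_v$. By (∗) there are at most $m$ of them. At least $(D-m)M/L$ of the remaining triples have the same value $i(v)=i$ at their first-class point. Keep only these.

Now select every tag independently with probability $q=1/(2m)$. A point $v$ *survives* if its tag is selected and, in case $v$ is in the first class, no tag of $X_v$ is selected. A triple survives if its points survive and its extra tag is selected. A point survives with probability at most $q$. A triple survives with probability at least $q^4(1-q)^m\ge q^4/2$. By the choice of $D$,

$$\frac{(D-m)M}{L}\cdot\frac{q^4}2>2^{12}t^4\cdot qM.$$

So for some outcome Lemma 8 applies to the surviving system. It gives a rainbow $t$-cycle $O$ with a tip $u$ and a corner $v$ in the first class. We have $i(u)=i(v)=i$, and $O$ avoids $X_v$.

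Let $X$ consist of $X_v$ and all tags of $O$ except that of $u$. Then $|X|\le3t(L-i-1)+3t$, and $X$ does not contain the tag of $u$. Hence some chain of length $i$ ends in $u$ and avoids $X$. Appending $O$ gives a chain of length $i+1$ that ends in $v$ and avoids $X_v$, a contradiction. ◀

## 5 Circuit imbalance via chains

Fix a binary extension of $P_N$ of size $s$ and circuit imbalance $\kappa$, where $N\ge5$ is prime. We may assume $s\le N^p$. Let

- $L=\lfloor\log\kappa\rfloor+1$, so that $2^L>\kappa$;
- $t$ be the smallest odd integer with $2^t\ge6N^{p+1}$;
- $D=2^{21}L^4t^7$.

Every extreme point of $Q$ maps to an integer point of $P_N$, that is, to some $\chi^\varphi$. We call it a *lift* of $\varphi$, and also of each restriction of $\varphi$ to a piece. Every labelling has a lift.

Let $\psi$ be a labelling of a piece. It *owns* the variable $j$ if $\omega_f(j)>0$ for some edge $f$ of $H_\psi$. By Lemma 7, every lift of $\psi$ has a $1$ in a variable owned by $\psi$. Conversely, if a lift of $\varphi$ has a $1$ in such a variable, then $\varphi$ and $\psi$ agree on both ends of some edge.

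A *blocker* of $\psi$ is a set of variables owned by $\psi$ in which every lift of $\psi$ has a $1$. Let $\tau(\psi)\ge1$ be the minimum size of a blocker. Let $\tau(C)$ be the average of $\tau(\psi)$ over all labellings of the piece $C$.

▶ **Lemma 10.** *If the piece $C$ is built from the pieces $C_1,C_2,C_3$, then*

$$\tau(C)\le\frac{3D}N\big(\tau(C_1)+\tau(C_2)+\tau(C_3)\big).$$

**Proof.** Let $C_0$ consist of the centre of $C$, and identify the labels with $\mathbb Z_N$. Fix a labelling $\psi$ of $C$. The *tags* are the $4N$ maps $\psi|_{C_i}+a$, where $0\le i\le3$ and $a\in\mathbb Z_N$. Distinct tags on the same $C_i$ differ at every node. Let $\mathcal F$ consist of the $N^2$ labellings of $C$ obtained by choosing $a,a'\in\mathbb Z_N$ and using $\psi|_{C_i}+a+ia'$ on each $C_i$. Since $N\ge5$ is prime, two members of $\mathcal F$ share at most one tag.

For each tag $z$ on $C_1$, $C_2$, or $C_3$, fix a minimum blocker $F_z$. The *points* are the pairs $(z,j)$ with $j\in F_z$, and such a point has tag $z$. Their number is $M\le3Ns\le2^{t-1}$.

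Let $\xi\in\mathcal F$ have the tags $z_0,\dots,z_3$. Consider the triples of points $\{(z_1,j_1),(z_2,j_2),(z_3,j_3)\}$ for which some lift of $\xi$ has $y_{j_1}=y_{j_2}=y_{j_3}=1$. Choose a maximal family of pairwise disjoint such triples and give them the extra tag $z_0$. Every lift of $\xi$ yields such a triple, so by maximality the variables in the family form a blocker of $\xi$. Thus the family has at least $\tau(\xi)/3$ members.

These families together form a tagged system. Indeed, two triples through one point come from different members of $\mathcal F$, which gives (∗).

We claim that the system has no chain of length $L$. Lemma 9 then gives

$$\sum_{\xi\in\mathcal F}\tau(\xi)\le3DM=3D\sum_z\tau(z),$$

where $z$ ranges over the tags on $C_1,C_2,C_3$. Averaging over $\psi$ proves the lemma. If $N\le D$, the displayed inequality holds anyway, because each point lies in at most $N$ triples. So it suffices to prove the claim for $N>D$.

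Suppose that there is a chain of length $L$. For each of its triples $e$, let $\xi_e$ be the labelling it came from and let $y^e$ be a lift witnessing it. The chain has $Lt<N$ triples, so we can form a labelling $\xi_0$ of $C$ from four tags that it does not use. Let $y^0$ be a lift of $\xi_0$, and let $\Xi$ consist of $\xi_0$ and all $\xi_e$.

*A face containing the chain.* Let $Q_1$ be the face of $Q$ on which $\pi_f=0$ for all inner edges $f$ over $C$ that lie in no $H_\xi$ with $\xi\in\Xi$. Its extreme points are exactly the lifts of members of $\Xi$. To see this, note that by (∗∗) the label of the centre determines a member $\xi$, and hence the three edges at the centre. Inside each $C_i$ the labelling must then continue to agree with $\xi$, because $C_i$ is connected and distinct tags differ everywhere.

For each triple $e$ of the chain, put $\lambda_e(y)=\omega_f\cdot y$, where $f$ is an edge of $H_{\xi_e}$ at the centre. On the extreme points of $Q_1$, this linear function is the indicator of the lifts of $\xi_e$. For every point $v=(z,j)$ of the chain, the inequality

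$$y_j\le\sum_{e\ni v}\lambda_e(y)\tag{3}$$

is valid on $Q_1$, where the sum is over triples of the chain. Indeed, an extreme point with $y_j=1$ lifts a member of $\Xi$ that agrees with $z$ at some node. This member has the tag $z$, so by (∗∗) it is $\xi_e$ for some $e\ni v$. On a recession direction of $Q_1$ every $\omega_f$ vanishes, as $P_N$ is bounded, and so both sides of (3) vanish.

All inequalities (3) are tight at $y^0$ and at every $y^e$. Let $Q_2$ be the face on which they are all tight, and let $J$ be the set of variables that are not identically zero on $Q_2$. The direction space of $Q_2$ is

$$U=\{g\in\ker A\mid\operatorname{supp}g\subseteq J\}.$$

Every $g\in U$ satisfies (3) with equality. The vectors $y^e-y^0\in U$ show that the values $\lambda_e(g)$ can be prescribed arbitrarily.

*Doubling along the chain.* Let $U'$ consist of those $g\in U$ with $g_j=0$ for every corner $(z,j)\ne u_L$. Equivalently, $\sum_{e\ni v}\lambda_e(g)=0$ at each such corner $v$.

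The corners of $O_i$ other than $u_i$ lie in exactly two triples of the chain. Their equations say that the values $\lambda_e(g)$ alternate in sign around $O_i$, starting and ending at $u_i$. As $t$ is odd, both triples of $O_i$ at $u_i$ have the same value $\alpha_i$. For $i<L$, the equation at $u_i$ then reads $\alpha_{i+1}=\pm2\alpha_i$, with a fixed sign. There are no other equations, so $\alpha_1$ is free.

Thus on $U'$ the variable of $u_0$ equals $\pm\alpha_1$, and the variable of $u_L$ equals $\pm2^L\alpha_1$. The space $U'$ is the intersection of $\ker A$ with a coordinate subspace, so it is spanned by circuits. One of them has $\alpha_1\ne0$. Hence $\kappa\ge2^L$, a contradiction. ◀

**Proof of Theorem 1.** Let $C$ be a piece of level $2$, that is, a single edge. For each of its $N^2$ labellings, the owned variables that equal $1$ at some extreme point form a blocker. These blockers are pairwise disjoint, so $\tau(C)\le s/N^2$. Applying Lemma 10 at each further level gives

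$$1\le\tau(B)\le\Big(\frac{9D}N\Big)^{p-2}\frac s{N^2}.$$

For fixed $k$ we have $N=\Theta(n)$ and $D=O((\log n)^7(\log2\kappa)^4)$. This proves the bound for binary formulations.

Now consider a unimodular extension of $P_{N+1}$ of size $s$. Its extreme points are integer. Let $\varphi_0$ be the constant labelling $N+1$, and let $y^0\in Q$ be an integer preimage of $\chi^{\varphi_0}$. Let $\varphi$ have labels in $[N]$, and let $y\in Q$ be an integer preimage of $\chi^\varphi$.

By total unimodularity, $y-y^0=g^1+\dots+g^q$ for $\{0,\pm1\}$-vectors $g^i\in\ker A$ whose non-zero entries have the same signs as those of $y-y^0$ (see [7]). Each $y^0+g^i$ is an integer point of $Q$, so it maps to some $\chi^{\varphi_i}$. Moreover,

$$\sum_i\chi^{\varphi_i}=\chi^\varphi+(q-1)\chi^{\varphi_0}.$$

The trees $H_\varphi$ and $H_{\varphi_0}$ are vertex-disjoint. Hence each $\varphi_i$ is $\varphi$ or $\varphi_0$, and one of them is $\varphi$.

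Consider therefore the system

$$Ag^+-Ag^-=0,\qquad0\le g^+\le\mathbf 1,\qquad0\le g^-\le\min(\mathbf1,y^0),$$

with the projection $\pi(y^0+g^+-g^-)$. Its image lies in $P_{N+1}$ and contains the face $P_N$. After adding slack variables it has size $4s$, a totally unimodular matrix, and $(0,1)$ extreme points. One of its faces is thus a binary extension of $P_N$ with $\kappa=1$, to which the first part applies. ◀

## 6 The size of flow formulations

For $\rho\in\mathbb R^{E(B)}$ and a piece $C$ of level $2$, let $\operatorname{med}_C(\rho)$ be the value of $\rho$ on its edge. For a piece of higher level, let $\operatorname{med}_C(\rho)$ be the median of the three values of its sub-pieces. Write $\operatorname{med}=\operatorname{med}_B$. For all real $\gamma$ and $c$,

$$\operatorname{med}(\gamma\rho+c\mathbf1)=\gamma\operatorname{med}(\rho)+c.\tag{4}$$

A node of $B$ is *uneven* for $\rho$ if $\rho$ is not constant on its incident edges.

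▶ **Lemma 11.** *If $\operatorname{med}(\rho)\ne\operatorname{med}(\rho')$, then at least $p$ nodes are uneven for $\rho$ or incident with an edge on which $\rho$ and $\rho'$ differ.*

**Proof.** Let $X$ be the set of these nodes. We show by induction that a piece $C$ of level $h$ with $\operatorname{med}_C(\rho)\ne\operatorname{med}_C(\rho')$ contains at least $h$ nodes of $X$. This is clear for $h=2$.

For $h>2$, the value of some sub-piece $C_1$ changes, so $C_1$ contains $h-1$ nodes of $X$. Suppose that the connected set $V(C)\setminus V(C_1)$ avoids $X$. Then $\rho$ and $\rho'$ take one common value on all edges of the other two sub-pieces. This value is the median for both vectors, a contradiction. ◀

**Proof of Theorem 2.** Consider an extension of $P_{N+1}$ of size $s$ with at most two non-zero entries per column. Let $y^0\in Q$ be a preimage of the constant labelling $N+1$. For each of the $N^\beta$ labellings $\varphi$ of $B$ with labels in $[N]$, let $y^\varphi\in Q$ be a preimage of $\chi^\varphi$. From now on we consider only these labellings.

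Delete all columns that vanish in all of these points. Then $Q$ contains a strictly positive point. Also, $\omega_f=0$ for each inner edge $f$ with exactly one end labelled $N+1$. Let $W$ be the matrix with rows $\omega_f$ for the inner edges $f$ of $G_N$, and let $W_j$ be its $j$-th column.

*Potentials.* For a vector $x$ on the inner edges of $G_N$, define a vector $\partial x$ with one block for each vertex $(v,a)$. Consider the sums $\sum_{a'}x_{(v,a)(u,a')}$, one for each neighbour $u$ of $v$ in $B$. The block lists the $\deg_B(v)-1$ differences between the first sum and the others. The *support* of a block vector is the set of vertices with a non-zero block.

We have $\partial Wy=0$ on $Q$, and hence on $\ker A$. So there are block vectors $\Phi_i$, one for each row of $A$, with

$$\partial W_j=\sum_iA_{ij}\Phi_i\qquad\text{for every column }j.\tag{5}$$

For $\rho\in\mathbb R^{E(B)}$, let $\rho^\varphi$ place the values of $\rho$ on the edges of $H_\varphi$. The support of $\partial\rho^\varphi$ consists of the vertices $(v,\varphi(v))$ with $v$ uneven. Thus the kernel of $\rho\mapsto\partial\rho^\varphi$ consists of the constant vectors. The blocks of $H_\varphi$ have total dimension $|E(B)|-1$, so this map is onto those blocks.

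The vector $g^\varphi=y^\varphi-y^0$ satisfies $Ag^\varphi=0$ and $Wg^\varphi=\chi^\varphi$. Since $W\ge0$, each $W_j$ with $g^\varphi_j\ne0$ is supported on the edges of $H_\varphi$.

Call two columns adjacent if they are non-zero in a common row. We may assume that the support of $g^\varphi$ is connected. Indeed, its restriction to any component lies in $\ker A$, so $W$ maps this restriction to a multiple of $\chi^\varphi$. We keep a component with a non-zero multiple and rescale. We say that $\varphi$ *uses* the columns in this support, and the rows in which they are non-zero.

*Making the potentials sparse.* Join two labellings if they use a common row. In this graph, choose a labelling and the smallest radius $r\ge0$ for which the ball of radius $r+1$ around it is at most twice as large as the ball of radius $r$. Keep the smaller ball as a *cluster*, remove the larger ball, and repeat. At least half of the labellings are kept, different clusters use disjoint sets of rows, and always $r\le\beta\log N$. Put $\ell=\beta(\beta\log N+1)$.

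By (5) and connectivity, the potentials of any two rows used by $\varphi$ are multiples of each other outside the $\beta$ blocks of $H_\varphi$. Consider a cluster that uses some row, and let $i_0$ be a row used by its central labelling. Every row $i$ of the cluster then satisfies

$$\Phi_i=\gamma_i\Phi_{i_0}+\Phi'_i,\qquad|\operatorname{supp}\Phi_i'|\le\ell,$$

for some scalar $\gamma_i$. If $|\operatorname{supp}\Phi_{i_0}|\le3\ell$, then all potentials of the cluster have support of size at most $4\ell$. Otherwise, for each column $j$ used by the cluster, the vector

$$\Big(\sum_iA_{ij}\gamma_i\Big)\Phi_{i_0}=\partial W_j-\sum_iA_{ij}\Phi_i'$$

has support of size at most $\beta+2\ell\le3\ell$, and must therefore be zero. In this case we replace each $\Phi_i$ of the cluster by $\Phi_i'$.

Now (5) holds for all columns used by kept labellings, and their potentials have support of size at most $4\ell$. For such a column $j$, let $\Lambda_j$ consist of the supports of its at most two potentials and the ends of the edges in the support of $W_j$. Then $|\Lambda_j|\le9\ell$.

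*Counting.* Fix a kept labelling $\varphi$. For each row $i$ that it uses, choose $\psi_i\in\mathbb R^{E(B)}$ such that $\partial\psi_i^\varphi$ agrees with $\Phi_i$ on the blocks of $H_\varphi$. By adding a constant we ensure $\operatorname{med}(\psi_i)=0$. For each column $j$ that it uses, write $W_j=\rho_j^\varphi$. By (5), there is a scalar $c_j$ with

$$\rho_j=\sum_iA_{ij}\psi_i+c_j\mathbf1.$$

Multiplying by $g_j^\varphi$ and summing over $j$ gives $1=\sum_jg_j^\varphi c_j$. So some $c_j$ is non-zero.

Let $i,i'$ be the rows of this column, reading a missing term as zero. By (4), the vector $\rho=-A_{ij}\psi_i$ has $\operatorname{med}(\rho)=0$, whereas

$$\operatorname{med}(\rho+\rho_j)=\operatorname{med}(A_{i'j}\psi_{i'}+c_j\mathbf1)=c_j\ne0.$$

By Lemma 11, the set $\Lambda_j$ contains at least $p$ vertices of $H_\varphi$. For a fixed column, this holds for at most $(9\ell)^pN^{\beta-p}$ labellings. At least $N^\beta/2$ labellings were kept, so

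$$s\ge\frac12\Big(\frac N{9\ell}\Big)^p.$$

For fixed $k$ we have $N=\Theta(n)$ and $\ell=O(\log n)$, which proves the theorem. ◀

## A Ordering a tree

**Proof of Lemma 4.** We use induction on $q$. For $q=1$ the tree is a path or a single node. Let $q\ge2$ and $\mu=(3^{q-1}+1)/2$, so that the tree has at most $3\mu-1$ leaves. Call a side of an edge *heavy* if it contains at least $\mu$ leaves, and *light* otherwise.

The edges with two heavy sides form a connected subgraph. No node is incident with three of them, so they form a path. If this path is non-empty, every branch hanging from it is light. If there is no such edge, orient each edge away from a light side and take a sink as a one-node path. Again every hanging branch is light. In both cases, extend the path to a leaf at each end.

Delete the edges of this path. Each resulting component contains exactly one node of the path, and this node has degree at most one in it. So the component has at most $\mu$ leaves. By induction, it has an order in which at most $q-1$ edges leave any prefix. Concatenate these orders along the path. A prefix is then left by edges of at most one component and by at most one edge of the path, hence by at most $q$ edges. ◀
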